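\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Gaussian Mixture BBVI with a Fixed Batch]{Exponential Convergence of Gaussian Mixture Black-Box Variational Inference with a Fixed Monte Carlo Batch}
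\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Black-box variational inference (BBVI) fits a posterior distribution using only evaluations of its unnormalized density. For Gaussian mixture families, Che, Chen, Huang, Mao, and Wang introduced an adaptive exponential integrator and proved that it converges exponentially to Gaussian targets when all integrals are exact. Their Monte Carlo guarantee has no rate and assumes bounded iterates and vanishing step sizes, and their mixture guarantees neglect the overlap between components. We prove that the noise-free iteration bound holds under Monte Carlo noise, from every initial condition and without step-size decay, if each step uses $\bigO(d^2)$ antithetic samples in dimension $d$. This order of the batch size is optimal, and the statement is false for independent samples. For Gaussian mixture targets we analyze the iteration without any approximation. We prove local exponential convergence for every batch size, with a suitable constant step size and no separation assumption. For separated modes, we recover the logarithmic iteration bound on an explicit basin that grows with the separation.
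\end{abstract}

\maketitle

\section{Introduction}
In many Bayesian inverse problems, the posterior is a density
\[
\pi(\theta)\propto e^{-\Phi_R(\theta)},\qquad \theta\in\R^d,
\]
whose potential $\Phi_R$ can be evaluated but not differentiated. Black-box variational inference (BBVI) \cite{ranganath} minimizes the Kullback--Leibler divergence $\KL[\rho\Vert\pi]$ over a tractable family and estimates the required gradients from values of $\Phi_R$. Gaussian mixtures are a natural family when $\pi$ has several modes.

Che, Chen, Huang, Mao, and Wang \cite{che} discretized the natural gradient flow for this family by an exponential integrator with an adaptive time step. For a Gaussian target and exact integrals, their Theorem 1 shows that accuracy $\epsilon$ is reached in
\begin{equation}
\label{eq:noise-free}
\bigO\Bigl(|\log\lambda_{\min}(\Sigma_0)|+|\log\lambda_{\max}(\Sigma_0)|+\log(1+|v_0|)+\log\frac1\epsilon\Bigr)
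\end{equation}
iterations. Here $\Sigma_0$ and $v_0$ are the initial covariance and mean in coordinates that make the target standard normal.

Exact integrals are unavailable in the black-box setting, and less is known about the iteration that is actually run. Theorem 2 of \cite{che} gives almost-sure convergence without a rate, assuming square-summable step sizes and a uniform bound on the iterates. Theorems 3 and 4 of \cite{che} extend the two results to mixtures after deleting all interactions between components. Exponential convergence with noise and overlapping components is reported as a numerical observation \cite[Remark 3]{che}. This paper proves exponential convergence of the Monte Carlo iteration in each of these settings.

\subsection{Contributions}
We keep the integrator and the time-step rule of \cite{che}. Let $J$ be the number of evaluations of $\Phi_R$ per component and per step.
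\begin{enumerate}
\item For Gaussian targets, the dimension-free bound \eqref{eq:noise-free} holds with probability $1-p$, up to an additive $\bigO(\log\frac1p)$, if $J\gtrsim d^2$ and the samples come in pairs $\pm\theta$. Neither bounded iterates nor a decaying scheduler is assumed (Theorem~\ref{thm:gauss}).

\item Both requirements are needed. If $J/d^2$ is small, the iteration without a scheduler converges with probability zero. With independent samples, it can take order $\log^2|v_0|$ steps, even if $J$ is as large as $|v_0|$ (Theorem~\ref{thm:sharp}).

\item For every Gaussian mixture target with distinct components, the iteration converges locally at an exponential rate. This holds for independent and antithetic samples and for every batch size, with a suitable constant scheduler (Theorem~\ref{thm:local}).

\item Under an explicit separation condition, a logarithmic iteration bound holds for the full mixture iteration, including its warm-up phase, with both overlap and noise present (Theorem~\ref{thm:separated}).
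\end{enumerate}

\subsection{Preliminaries and literature review}

\subsubsection{Natural gradient}
Natural gradient descent \cite{amari} preconditions by the Fisher information, which for mixtures is usually replaced by a block-diagonal matrix \cite{lin}. Exponential covariance updates also occur in natural evolution strategies \cite{xnes}. For stochastic natural gradient variational inference, Wu and Gardner \cite{wu} obtained an $\bigO(1/n)$ rate in conjugate models. Guilmeau, Hendrikx, and Forbes \cite{guilmeau} proved geometric convergence to a neighborhood of the optimum for fixed step and batch sizes.

After \cite{che}, the closest work is that of Lai and Chen \cite{lai}. They prove affine-invariant global rates for the same covariance update, with a single Gaussian and a strongly log-concave target. For Gaussian targets, their variance-reduced bound has no residual noise term \cite[Theorem 5.3]{lai}. Their algorithm samples gradients and Hessians, so its covariance update is noise-free when the target is Gaussian. With function values alone, the covariance update is noisy, and the adaptive step depends on the same noise.

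\subsubsection{Black-box variational inference}
The estimators of \cite{che} follow the sticking-the-landing principle \cite{roeder}: their variance is zero when $\rho=\pi$. Kim, Ma, and Gardner \cite{kim} used this property to prove linear convergence of gradient-based BBVI for well-specified location-scale families, with a complexity polynomial in the condition number. We use the same mechanism. Antithetic sampling is classical \cite{hammersley}, and symmetric pairs are common in derivative-free optimization with Gaussian search distributions \cite{sehnke,hees}. Derivative-free variational inference can also be based on regression \cite{salimans,lefay}, which recovers a Gaussian target exactly from $\bigO(d^2)$ values by solving a linear system of that size. As in \cite{che}, the Gaussian target serves here as a model problem for the integrator.

For mixtures, gradient descent on the reverse divergence can lose modes \cite{soletskyi}, so we follow \cite{che} in matching each initial component with a target component. Our local rate is the ratio of observed to complete-data information that governs the EM algorithm \cite{dlr}. We also take two devices from the proofs in \cite{che}: stacking the covariances into one block-diagonal matrix, and tracking pairwise ratios of weights.

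\subsection{Organization}
Section~\ref{sec:algorithm} specifies the Monte Carlo iteration. Section~\ref{sec:theory} states the convergence results, first for Gaussian targets and then for mixtures. Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:aux} contains auxiliary estimates, and Appendix~\ref{app:proofs} contains the proofs of the theorems.

\section{Gaussian mixture BBVI with a fixed batch}
\label{sec:algorithm}
We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms. The variational density is $\rho=\sum_{k=1}^Kw_k\N_k$, where $w_k>0$, $\N_k=\N(m_k,C_k)$, and $C_k=L_kL_k^T$ is positive definite.

\subsection{Natural gradient estimators}
Set
\[
f_k(\theta)=(\log\rho+\Phi_R)(m_k+L_k\theta),\qquad H(\theta)=\theta\theta^T-I.
\]
The natural gradient is determined by $\E[f_k]$, $\E[\theta f_k]$, and $\E[Hf_k]$, with $\theta\sim\N(0,I)$. For each component and each step, draw fresh independent samples $\theta_1,\dots,\theta_M\sim\N(0,I)$, where $M\ge2$. \emph{Independent sampling} uses $J=M$ evaluations:
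\begin{equation}
\label{eq:estimators}
\begin{gathered}
\bar f_k=\frac1M\sum_jf_k(\theta_j),\qquad
\hg_k=\frac1{M-1}\sum_j\theta_j\bigl(f_k(\theta_j)-\bar f_k\bigr),\\
\hE_k=\frac1{M-1}\sum_j\theta_j\theta_j^T\bigl(f_k(\theta_j)-\bar f_k\bigr).
\end{gathered}
\end{equation}
\emph{Antithetic sampling} uses the $J=2M$ points $\pm\theta_j$. With $f_k^\pm(\theta)=\frac12(f_k(\theta)\pm f_k(-\theta))$, it computes $\bar f_k$ and $\hE_k$ from \eqref{eq:estimators} with $f_k^+$ in place of $f_k$, and sets $\hg_k=\frac1M\sum_j\theta_jf_k^-(\theta_j)$. Both schemes are unbiased, as the noise model of \cite{che} requires.

\subsection{Adaptive exponential integration}
A prime denotes the next iterate. Step $n$ of the scheme in \cite{che} is
\begin{equation}
\label{eq:update}
m_k'=m_k-tL_k\hg_k,\qquad C_k'=L_ke^{-t\hE_k}L_k^T,\qquad
w_k'=\frac{w_ke^{-t\bar f_k}}{\sum_iw_ie^{-t\bar f_i}},
\end{equation}
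with the time step
\begin{equation}
\label{eq:step}
t=\Delta t_n=\min\Bigl\{h\eta_n,\frac{\beta}{\max_k\|\hE_k\|}\Bigr\}.
\end{equation}
Here $h=\Delta t_{\max}$ is the largest step, $\beta$ is the stability parameter, and $\eta_n\in(0,1]$ is a deterministic scheduler. We assume throughout that
\[
0<h\le1,\qquad 0<\beta\le1,\qquad h+\beta<2.
\]
This includes the choice $h=\beta=0.9$ of \cite{che}. The positive constants $c$ (small) and $\kappa$ (large), and those hidden in $\bigO(\cdot)$ and $\lesssim$, depend only on $h$ and $\beta$. They may change from line to line.

\section{Convergence study}
\label{sec:theory}
Let $\pi=\sum_{k=1}^Kw_{\star,k}\N_{\star,k}$, where $\N_{\star,k}=\N(m_{\star,k},C_{\star,k})$ and $\omega=\min_kw_{\star,k}>0$. We use the normalized variables of \cite{che},
\[
\Sigma_k=C_{\star,k}^{-1/2}C_kC_{\star,k}^{-1/2},\qquad
v_k=C_{\star,k}^{-1/2}(m_k-m_{\star,k}),\qquad r_k=\frac{w_k}{w_{\star,k}}.
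\]
A first subscript $n$ indicates the iteration, and $\F_n$ is generated by the samples drawn before step $n$. The error is
\[
\cE_n=\max_k\bigl(\|\Sigma_{n,k}-I\|+|v_{n,k}|+|\log r_{n,k}|\bigr).
\]

\subsection{Gaussian case}
Let $K=1$ and drop the index $k$. Without noise, the matrices $\Sigma_n$ commute, and their eigenvalues can be followed one at a time. Noise destroys this structure. We work instead with the Lyapunov function
\begin{equation}
\label{eq:V}
V(\Sigma,v)=\max\{1,\lambda_{\max}(\Sigma)\}^4\,\max\{1,\lambda_{\min}(\Sigma)^{-1}\}\,(1+|v|)-1,
\end{equation}
which covers the warm-up and convergence phases at once. Write $V_n=V(\Sigma_n,v_n)$. The following theorem is proved in Appendix~\ref{proof:gauss}.

\begin{theorem}
\label{thm:gauss}
Let the target be Gaussian and $K=1$, and use antithetic sampling with $J\ge\kappa d^2$. For every initial condition and every scheduler,
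\begin{equation}
\label{eq:drift}
\E\bigl[V_{n+1}^{1/10}\mid\F_n\bigr]\le e^{-c\eta_n}V_n^{1/10}.
\end{equation}
For every $p\in(0,1)$, with probability at least $1-p$,
\begin{equation}
\label{eq:gauss-rate}
\cE_n\le p^{-10}V_0\exp\Bigl(-c\sum_{i<n}\eta_i\Bigr)\quad\text{for all }n\ge0.
\end{equation}
In particular, $\cE_n\to0$ almost surely whenever $\sum_n\eta_n=\infty$. If $\eta_n\equiv1$ and $\epsilon\in(0,1)$, then with probability at least $1-p$ we have $\cE_n\le\epsilon$ for all $n\ge N$, where
\[
N=\bigO\Bigl(|\log\lambda_{\min}(\Sigma_0)|+|\log\lambda_{\max}(\Sigma_0)|+\log(1+|v_0|)+\log\frac1\epsilon+\log\frac1p\Bigr).
\]
\end{theorem}

\begin{remark}
The batch size does not depend on $\epsilon$, $p$, the target, or the initial condition. Inaccurate batches therefore keep occurring. The second term in \eqref{eq:step} limits their effect on the covariance, and the small exponent in \eqref{eq:drift} absorbs their effect on the mean.
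\end{remark}

Next we show that neither the order $d^2$ nor the pairing can be dropped. The proof is in Appendix~\ref{proof:sharp}.

\begin{theorem}
\label{thm:sharp}
Let the target be Gaussian, $K=1$, and $\eta_n\equiv1$.
\begin{enumerate}
\item[(a)] For either sampling scheme, if $J\le cd^2$ and $\Sigma_0\ne I$, then $\PP(\Sigma_n\to I)=0$.
\item[(b)] Let $d=1$ and $\Sigma_0=1$, and use independent sampling with $2\le J\le v_0$. If $v_0\ge\kappa$, then with probability at least $\frac12$ we have $v_n\ge v_0/2$ for all $n\le\frac1{400}\log^2v_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
In (b), the linear part of $f$ is large. It contributes nothing to the expectation of $\hE$, but it dominates the noise, and $\log\Sigma_n$ becomes a symmetric random walk. Antithetic sampling cancels this contribution exactly.
\end{remark}

\subsection{Overlapping Gaussian mixture case}
Let $\gamma_k=w_{\star,k}\N_{\star,k}/\pi$, and define
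\begin{equation}
\label{eq:mu}
\mu=\inf_{q\ne0}\frac{\|\sum_k\gamma_kq_k\|_{L^2(\pi)}^2}{\sum_kw_{\star,k}\|q_k\|_{L^2(\N_{\star,k})}^2},
\end{equation}
where $q=(q_1,\dots,q_K)$ ranges over tuples of polynomials of degree at most two. Jensen's inequality gives $\mu\le1$. We collect the errors in $z=(z_1,\dots,z_K)$, where $z_k=(\Sigma_k-I,v_k,\log r_k)$, and set
\[
|z_k|^2=\tfrac12\|\Sigma_k-I\|_F^2+|v_k|^2+(\log r_k)^2,\qquad
\|z\|_\star^2=\sum_kw_{\star,k}|z_k|^2.
\]
Let $z^{(n)}$ be the value of $z$ at iteration $n$. The next result is proved in Appendix~\ref{proof:local}.

\begin{theorem}
\label{thm:local}
If the components $\N_{\star,k}$ are pairwise distinct, then $\mu>0$. Use either sampling scheme with any $M\ge2$, let $\nu=\max\{1,d/\sqrt M\}$ and $p\in(0,1)$, and assume
\[
\eta_n\le\frac{cM}{\bigl(d+\log\frac1{\mu\omega}\bigr)^2}\quad\text{for all }n,\qquad
\|z^{(0)}\|_\star\le c\sqrt p\,\mu\Bigl(\frac\omega\nu\Bigr)^3.
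\]
Then, with probability at least $1-p$,
\[
\|z^{(n)}\|_\star^2\le\frac1p\,\|z^{(0)}\|_\star^2\exp\Bigl(-\frac{\mu h}4\sum_{i<n}\eta_i\Bigr)\quad\text{for all }n\ge0.
\]
\end{theorem}

\begin{remark}
This proves the behavior observed in \cite[Remark 3]{che} near the target. It also shows that the scheduler need not tend to zero when the target belongs to the variational family. With $d_\star=d+\log\frac1{\mu\omega}$, a constant of order $\min\{1,J/d_\star^2\}$ suffices. For every $J\lesssim d_\star^2$, reducing the error by a factor $\epsilon$ then costs $\bigO(Kd_\star^2\mu^{-1}\log\frac1{\epsilon p})$ evaluations.
\end{remark}

\subsection{Well-separated Gaussian mixture case}
We measure separation by the affine-invariant Bhattacharyya distance
\[
R=\min_{j\ne k}\Bigl(-\log\int\sqrt{\N_{\star,j}\,\N_{\star,k}}\Bigr),
\]
with $R=\infty$ if $K=1$. The initial condition enters through
\begin{gather*}
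\underline\lambda_0=\min_k\lambda_{\min}(\Sigma_{0,k}),\qquad
\Lambda=\max_k\max\{1,\lambda_{\max}(\Sigma_{0,k})\},\\
\cD=\max_k\max\bigl\{1,\ \KL[\N_{0,k}\Vert\N_{\star,k}],\ |\log r_{0,k}|\bigr\}.
\end{gather*}
The proof of the following theorem is in Appendix~\ref{proof:separated}.

\begin{theorem}
\label{thm:separated}
Let $\eta_n\equiv1$ and $p\in(0,\frac14]$, and put $B=\frac{d\cD}{\omega p}$ and $\cL=|\log\underline\lambda_0|+\log B$. Assume
\begin{equation}
\label{eq:separation}
R\ge\kappa\Lambda(\cD+\log B).
\end{equation}
Use antithetic sampling with $J\ge\kappa d^2\log^4\frac{\cL}{\omega p}$, or independent sampling with $J\ge\kappa B^{11}$. Then, with probability at least $1-p$, for every $\epsilon\in(0,1)$,
\[
\cE_n\le\epsilon\quad\text{for all }n\ge\kappa\Bigl(\cL+\log\frac1\epsilon\Bigr).
\]
\end{theorem}

\begin{remark}
If the target components share a covariance, then $8R$ is the smallest squared Mahalanobis distance between their means. Suppose that this distance exceeds $\kappa\sqrt{\log(d/(\omega p))}$, and that the initial covariances and weights contribute $\bigO(1)$ to $\cD$. Then \eqref{eq:separation} allows each initial mean to miss its target by a fixed fraction of the distance.
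\end{remark}

\begin{remark}
For $K=1$, condition \eqref{eq:separation} is empty. Independent sampling thus also converges exponentially from any initial condition, with probability $1-p$ and a batch size that is polynomial in $d\cD/p$ and independent of $\epsilon$. We have not optimized the exponent $11$. By Theorem~\ref{thm:sharp}(b), the logarithmic iteration bound does require a batch that grows polynomially with $\cD$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}
We have shown that the adaptive exponential integrator of \cite{che} keeps its noise-free iteration bound when the integrals are estimated from $\bigO(d^2)$ antithetic samples, and that this batch size has the optimal order. For mixture targets, exponential convergence holds without neglecting the overlap between components.

Several questions remain. Theorem~\ref{thm:gauss} does not cover batches much smaller than $d^2$. For those, our rate is local, and \cite[Theorem 2]{che} gives convergence under its boundedness assumption. Our mixture results assume the correct number of components and a matched initialization, so they do not address the discovery of modes. Targets outside the variational family, for which the noise persists at the optimum, need a separate analysis.

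\appendix

\section{Derivations and Auxiliary Estimates}
\label{app:aux}

\textbf{The normalized iteration.}
Adding a constant to $\Phi_R$ does not change \eqref{eq:update}, so we take $\Phi_R=-\log\pi$. Replacing $L_k$ by $L_kO$ and $\theta_j$ by $O^T\theta_j$, with $O$ orthogonal, does not change it either. The law of the iterates is therefore independent of the square roots, and we take $L_k=C_{\star,k}^{1/2}\Sigma_k^{1/2}$. Each component then evolves by
\begin{equation}
\label{eq:normalized}
\Sigma'=\Sigma^{1/2}e^{-t\hE}\Sigma^{1/2},\qquad v'=v-t\Sigma^{1/2}\hg.
\end{equation}
We write, with a subscript $k$ when needed,
\[
A=\Sigma-I,\qquad b=\Sigma^{1/2}v,\qquad D=\tfrac12\bigl(\tr A-\log\det\Sigma+|v|^2\bigr),
\]
so that $D_k=\KL[\N_k\Vert\N_{\star,k}]$. Let $F=\log(\rho/\pi)$ and $q_k=\log\frac{w_k\N_k}{w_{\star,k}\N_{\star,k}}$. Then $f_k(\theta)=F(m_k+L_k\theta)$, while
\begin{equation}
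\label{eq:f0}
f_k^0(\theta):=q_k(m_k+L_k\theta)=\tfrac12\tr\bigl(A_kH(\theta)\bigr)+b_k^T\theta+D_k+\log r_k.
\end{equation}
The variance of $f_k^0$ is $\frac12\|A_k\|_F^2+|b_k|^2$. If $K=1$, then $f=f^0$.

\textbf{Gaussian polynomials.}
Let $\mathcal P$ be a polynomial of degree at most $m\le8$ in any number of independent standard normal variables. We use two known inequalities, both with absolute constants. If $\mathcal P$ takes values in a normed space, Borell's moment comparison \cite[Section 3.2]{gine} gives
\begin{equation}
\label{eq:borell}
\|\mathcal P\|_{L^\alpha}\lesssim\alpha^{m/2}\|\mathcal P\|_{L^1},\qquad\alpha\ge1.
\end{equation}
If $\mathcal P$ is real and nonzero, the Carbery--Wright inequality \cite{cw} gives
\begin{equation}
\label{eq:cw}
\PP\bigl(|\mathcal P|\le s\|\mathcal P\|_{L^2}\bigr)\lesssim s^{1/m},\qquad s>0.
\end{equation}

\textbf{Sample covariances.}
A bar denotes the average over $\theta_1,\dots,\theta_M$. Let $X(\theta)$ take values in a Euclidean space, let $\varphi(\theta)$ be real, and assume that both are centered. Their sample covariance is
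\begin{equation}
\label{eq:samplecov}
\Gamma=\frac M{M-1}\bigl(\overline{X\varphi}-\bar X\bar\varphi\bigr)
=\overline{X\varphi}-\frac1{M(M-1)}\sum_{i\ne j}X(\theta_i)\varphi(\theta_j).
\end{equation}
The last two terms are orthogonal in $L^2$. The second has mean square $(\E|X|^2\,\E\varphi^2+|\E X\varphi|^2)/(M(M-1))$. Hence
\begin{equation}
\label{eq:variance}
\frac1M\E\bigl[|X|^2\varphi^2\bigr]\le\E|\Gamma|^2\le|\E X\varphi|^2+\frac1M\E\bigl[|X|^2\varphi^2\bigr]+\frac2M\E|X|^2\,\E\varphi^2.
\end{equation}

The first lemma shows that the antithetic noise is proportional to the signal.

\begin{lemma}
\label{lem:noise}
Apply antithetic sampling with $M\ge d^2$ to a function $f^0$ of the form \eqref{eq:f0}, and let $S=\frac1M\sum_j\theta_j\theta_j^T$. Then $\hg=Sb$. The smallest $\xi\ge0$ for which
\begin{gather*}
\|\hE-A\|\le\xi\|A\|,\qquad\|\hE-A\|_F\le\xi\|A\|_F,\\
\|S-I\|\le\xi,\qquad|\bar f-\E f^0|\le\xi\|A\|
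\end{gather*}
satisfies $\|\xi\|_{L^\alpha}\lesssim\alpha^2d/\sqrt M$ for all $\alpha\ge1$.
\end{lemma}

\begin{proof}
The odd part of $f^0$ is $b^T\theta$, which gives $\hg=Sb$. The centered even part is $\varphi=\frac12\tr(AH)$. Thus $\bar f-\E f^0=\bar\varphi$, and $\hE$ is the sample covariance of $H$ and $\varphi$, with mean $A$. All four errors are polynomials of degree at most four, so by \eqref{eq:borell} it suffices to treat $\alpha=1$.

Since $\E\|H\|_F^2=d^2+d$, the matrix $S-I=\bar H$ has Frobenius norm $\bigO(d/\sqrt M)$ in $L^2$. The other errors vanish if $A=0$. Otherwise we may assume $\|A\|_F=1$ by homogeneity, so that $\|A\|\ge d^{-1/2}$. Then $\|\bar\varphi\|_{L^2}\le M^{-1/2}$, and \eqref{eq:samplecov} gives $\E\|\hE-A\|_F\lesssim d/\sqrt M$. Moreover, $\E\|\bar H\bar\varphi\|\lesssim d/M$. By the first formula in \eqref{eq:samplecov}, it remains to prove
\begin{equation}
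\label{eq:spectral}
\E\|\overline{H\varphi}-A\|\lesssim\sqrt{d/M}.
\end{equation}

Let $\varphi_1=\varphi\,1_{\{|\varphi|\le M^{1/4}\}}$. The discarded part satisfies
\[
\E\|H(\varphi-\varphi_1)\|\le M^{-1}\E\bigl[\|H\|\,|\varphi|^5\bigr]\lesssim d/M.
\]
For a unit vector $u$, put $Y=(u^THu)\varphi_1$. For integers $j\ge2$,
\[
\E|Y|^j\le M^{(j-2)/4}\|\varphi\|_{L^4}^2\|u^THu\|_{L^{2j}}^j\le j!\,\kappa^jM^{(j-2)/4}.
\]
Under this moment condition, Bernstein's inequality \cite[Theorem 2.10]{blm} gives $|\bar Y-\E Y|\lesssim\sqrt{x/M}+xM^{-3/4}$ with probability at least $1-2e^{-x}$, for every $x>0$. Take a union bound over a $\frac14$-net of the unit sphere with at most $9^d$ points, and integrate the tail. This yields
\[
\E\|\overline{H\varphi_1}-\E H\varphi_1\|\lesssim\sqrt{d/M}+dM^{-3/4}.
\]
Since $M\ge d^2$, \eqref{eq:spectral} follows.
\end{proof}

The second lemma is deterministic and holds in every dimension. It allows a relative error $\xi$ and an absolute error $\iota$.

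\begin{lemma}
\label{lem:step}
There is $\delta\in(0,\frac14]$, depending only on $h$ and $\beta$, with the following property. Let $a=\|A\|$ and $\ell=\max\{1,a\}$. Consider \eqref{eq:normalized} with $0<t\le h$ and $t\|\hE\|\le\beta$, where $\hE$ is symmetric. Suppose that, for some symmetric $S$,
\begin{equation}
\label{eq:errors}
\|\hE-A\|\le\xi a+\iota,\qquad\|S-I\|\le\xi,\qquad|\hg-Sb|\le\iota.
\end{equation}
\begin{enumerate}
\item[(i)] If $\iota=0$, then $V'\le(1+\kappa t\ell(1+\xi))V$.
\item[(ii)] If $\xi,\iota\le\delta$, then $V'\le(1-ct\ell)V+\kappa\iota$ and $\lambda_{\max}(\Sigma')\le\max\{\lambda_{\max}(\Sigma),6\}$.
\item[(iii)] If $\xi,\iota\le\delta$ and $\|\hE-A\|_F\le\delta\|A\|_F+\iota$, then $\sqrt{D'}\le\sqrt D+\kappa\iota$.
\end{enumerate}
In addition, $a+|v|\le V$ always holds.
\end{lemma}

\begin{proof}
Write $x_+=\max\{x,0\}$, and put
\[
P=(\log\lambda_{\max}(\Sigma))_+,\qquad Q=(-\log\lambda_{\min}(\Sigma))_+,\qquad W=4P+Q.
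\]
Then $V=(e^W-1)+e^W|v|$. Also $a=\max\{a_1,a_2\}$, where $a_1=e^P-1$ and $a_2=1-e^{-Q}$. We have $a\le e^W-1$, which proves the last claim. We also have $a\ge1-e^{-W/5}\ge\frac1{10}\min\{1,W\}\ge\frac1{10}(1-e^{-W})$. These two bounds on $a$ give
\begin{equation}
\label{eq:aW}
\tfrac1{10}\,\ell\,(e^W-1)\le ae^W\le2\ell\,(e^W-1).
\end{equation}

\textbf{Step 1. Proof of (i).}
Let $x=t\|\hE\|\le\min\{1,ta(1+\xi)\}$. Since $e^{-x}\Sigma\preceq\Sigma'\preceq e^x\Sigma$, we have $e^{W'}\le e^{W+5x}\le e^W(1+\kappa x)$. Moreover, $v'=(I-t\Sigma^{1/2}S\Sigma^{1/2})v$, so $|v'|\le(1+2t\ell(1+\xi))|v|$. By \eqref{eq:aW} and $x\le1$, each of $e^W-1$ and $e^W|v|$ grows at most by the factor $1+\kappa t\ell(1+\xi)$.

\textbf{Step 2. The covariance in (ii).}
The constants in the rest of this proof do not depend on $\delta$. Let $\vartheta=(2-h-\beta)/4\in(0,\frac12)$. From \eqref{eq:errors} we get $ta\le(\beta+\delta)/(1-\delta)$. For small $\delta$, it follows that
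\begin{equation}
\label{eq:margin}
(1+\delta)\,t\,(1+a)\le2-\vartheta.
\end{equation}
In particular, $t\ell\le2$.

Consider first the noise-free update $\Sigma^\circ=\Sigma e^{-tA}$ with the same $t$. It acts on the logarithms of the eigenvalues by $y\mapsto y-t(e^y-1)$. This map is increasing on $[-Q,0]$ and sends that interval onto $[-Q+ta_2,0]$. On $[0,P]$, it is at least $-ta_1$ and at most $y-\frac t2(e^y-1)$. The latter function is increasing there, because $te^P\le2$. Therefore
\[
P^\circ\le P-\tfrac12ta_1,\qquad Q^\circ\le Q-ta_2+ta_1,\qquad W^\circ\le W-ta.
\]
Both $tA$ and $t\hE$ have norm at most $2$. Hence $\|e^{-t\hE}-e^{-tA}\|\le e^2t(\delta a+\iota)$, and both exponentials are bounded below by $e^{-2}I$. It follows that $e^{-x}\Sigma^\circ\preceq\Sigma'\preceq e^x\Sigma^\circ$ with $x=e^4t(\delta a+\iota)$. For small $\delta$,
\begin{equation}
\label{eq:W}
W'\le W-\tfrac12ta+\kappa t\iota.
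\end{equation}
If $\lambda_{\max}(\Sigma)\ge2$, then $a=a_1\ge1$ and $P'\le P-\frac12ta+2e^4\delta ta\le P$. Otherwise $\lambda_{\max}(\Sigma')\le2e^\beta<6$.

\textbf{Step 3. The mean in (ii).}
By \eqref{eq:margin}, the eigenvalues of $t\Sigma^{1/2}S\Sigma^{1/2}$ lie in $[(1-\delta)t(1-a)_+,\,2-\vartheta]$. Thus
\begin{equation}
\label{eq:v}
|v'|\le\bigl(1-\vartheta t(1-a)_+\bigr)|v|+2t\ell\iota.
\end{equation}
Combining \eqref{eq:W} and \eqref{eq:v} with $\frac a2+\vartheta(1-a)_+\ge\vartheta\ell$ gives
\[
V'+1\le(1+\kappa t\ell\iota)\bigl(e^{W-ta/2}+e^{-\vartheta t\ell}e^W|v|\bigr).
\]
By \eqref{eq:aW},
\[
e^{W-ta/2}\le e^W-\tfrac14tae^W\le1+\bigl(1-\tfrac1{40}t\ell\bigr)(e^W-1).
\]
Hence $V'+1\le(1+\kappa t\ell\iota)(1+(1-ct\ell)V)$. Taking $\delta\le c/(2\kappa)$ proves (ii).

\textbf{Step 4. Proof of (iii).}
Let $\Psi(X)=\tr(\Sigma e^{-X})+\tr X$ for symmetric $X$. Then
\[
2D'-2D=\Psi(t\hE)-\Psi(0)+|v'|^2-|v|^2.
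\]
An eigenvalue $\lambda$ of $\Sigma$ contributes $-t(\lambda-1)^2+\lambda(e^{-y}-1+y)$ to $\Psi(tA)-\Psi(0)$, where $y=t(\lambda-1)$. We have $e^{-y}-1+y\le\frac12y^2\max\{1,e^{-y}\}$. Use $t\lambda\le2-\vartheta$ if $\lambda\ge1$, and $t\lambda e^{-y}\le1$ if $\lambda<1$. This gives $\Psi(tA)-\Psi(0)\le-\frac\vartheta2t\|A\|_F^2$. The gradient
\[
\nabla\Psi(X)=I-e^{-X}-\int_0^1e^{-sX}Ae^{-(1-s)X}\,\mathrm ds
\]
has Frobenius norm $\bigO(\|A\|_F+\iota)$ on the segment from $tA$ to $t\hE$. For small $\delta$, Young's inequality then yields
\[
\Psi(t\hE)-\Psi(0)\le-\tfrac\vartheta2t\|A\|_F^2+\kappa t(\|A\|_F+\iota)(\delta\|A\|_F+\iota)\lesssim\iota^2.
\]
Finally, $|v'|\le|v|+4\iota$ by \eqref{eq:v}, and $|v|\le\sqrt{2D}$. Thus $D'\le D+\kappa\iota\sqrt D+\kappa\iota^2$, which proves (iii).
\end{proof}

\section{Proofs of the Convergence Results}
\label{app:proofs}
In one-step estimates, probabilities and expectations are conditional on $\F_n$. We use Ville's inequality: a nonnegative supermartingale started at $x$ stays at or below $x/p$ with probability at least $1-p$.

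\subsection{Proof of Theorem~\ref{thm:gauss}}
\label{proof:gauss}
\begin{proof}
By Lemma~\ref{lem:noise}, \eqref{eq:errors} holds with $\iota=0$ and $\|\xi\|_{L^2}\lesssim d/\sqrt M$. If $V=0$, then $V'=0$, so assume $V>0$. Let $\tau=\min\{h\eta_n,\beta/a\}$ be the noise-free time step, and put $s=\tau\ell$. Then $\min\{h,\beta\}\eta_n\le s\le1$.

\textbf{Step 1. Accurate batches.}
If $\xi\le\delta$, then $\|\hE\|\le2a$ and $t\ge\tau/2$. Lemma~\ref{lem:step}(ii) gives $(V'/V)^{1/10}\le1-cs$.

\textbf{Step 2. Inaccurate batches.}
We claim that, for some $Z\ge0$ with $\|Z\|_{L^2}\lesssim1$,
\begin{equation}
\label{eq:bad}
(V'/V)^{1/10}\le1+\kappa s(1+\xi)Z.
\end{equation}
If $\tau=h\eta_n$, then $t\ell\le s$, and Lemma~\ref{lem:step}(i) gives \eqref{eq:bad} with $Z=1$.

Otherwise $\tau=\beta/a$. Then $s\ge\beta$ and $t\ell\le s\zeta\le\zeta$, where $\zeta=a/\|\hE\|$. Since $(1+x)^{1/10}\le1+x^{1/10}$, Lemma~\ref{lem:step}(i) gives \eqref{eq:bad} with $Z=\zeta^{1/10}$. To bound $Z$, choose a unit vector $u$ with $|u^TAu|=a$. The polynomial $u^T\hE u$ has degree at most four and mean $\pm a$, so its $L^2$ norm is at least $a$. By \eqref{eq:cw}, $\PP(\zeta\ge x)\lesssim x^{-1/4}$. Hence $\E Z^2=\E\zeta^{1/5}\lesssim1$.

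\textbf{Step 3. The supermartingale.}
We have $(1+\xi)1_{\{\xi>\delta\}}\le2\xi/\delta$. Steps 1 and 2 and the Cauchy--Schwarz inequality give
\[
\E(V'/V)^{1/10}\le1-cs+\kappa s\,\E\bigl[(1+Z)(1+\xi)1_{\{\xi>\delta\}}\bigr]\le1-cs+\kappa s\frac d{\sqrt M}.
\]
This proves \eqref{eq:drift} once $M/d^2$ is large enough. Apply Ville's inequality to $V_n^{1/10}\exp(c\sum_{i<n}\eta_i)$ and use $\cE_n\le V_n$ to obtain \eqref{eq:gauss-rate}. Letting $p\to0$ gives almost-sure convergence, and \eqref{eq:V} gives the bound on $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{proof:sharp}
\begin{proof}[Proof of (a)]
Since $2\le J\le cd^2$, we may assume $d\ge2$. Let $U=\|\log\Sigma\|_F>0$. A superscript $\perp$ denotes the Frobenius-orthogonal projection onto the complement of $\log\Sigma$.

\textbf{Step 1. The noise is large.}
The matrix $\hE^\perp$ is the sample covariance of $H^\perp$ and a centered quadratic polynomial $\varphi$, with $\E\varphi^2\ge\frac12\|A\|_F^2$. Also $\E\|H^\perp\|_F^2=d^2+d-2\ge d^2$. By \eqref{eq:cw}, each of $\|H^\perp\|_F^2$ and $\varphi^2$ exceeds $c$ times its mean with probability at least $\frac34$. The lower bound in \eqref{eq:variance} therefore gives $\E\|\hE^\perp\|_F^2\ge cd^2\|A\|_F^2/M$. Applying \eqref{eq:cw} to $\|\hE^\perp\|_F^2$, which has degree at most eight, we obtain
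\begin{equation}
\label{eq:negative}
\E\|\hE^\perp\|_F^{-1/5}\lesssim\bigl(d\|A\|_F/\sqrt M\bigr)^{-1/5}.
\end{equation}

\textbf{Step 2. The target repels the iterates.}
The exponential metric increasing property \cite[Section 6.1]{bhatia} states that $\|\log(e^{X/2}e^Ye^{X/2})\|_F\ge\|X+Y\|_F$ for symmetric $X$ and $Y$. Thus
\[
U'\ge\|\log\Sigma-t\hE\|_F\ge t\|\hE^\perp\|_F.
\]
In particular, $U_n>0$ for all $n$ almost surely. Suppose now that $U\le\beta/64$, so that $\|A\|_F\ge U/2$. If $t<h$, then $\|t\hE\|=\beta$ and $U'\ge\beta/2$. If $t=h$, then $U'\ge h\|\hE^\perp\|_F$. By \eqref{eq:negative},
\[
\E(U')^{-1/5}\le(2/\beta)^{1/5}+\kappa(\sqrt M/d)^{1/5}U^{-1/5}\le U^{-1/5}
\]
when $M\le cd^2$. Fix $n_0$ and condition on $\F_{n_0}$. The process $(U_n^{-1/5})_{n\ge n_0}$, stopped when $U_n$ first exceeds $\beta/64$, is a nonnegative supermartingale. It is therefore almost surely bounded. Hence the event that $U_n\le\beta/64$ for all $n\ge n_0$ and $U_n\to0$ has probability zero. A union over $n_0$ completes the proof.
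\end{proof}

\begin{proof}[Proof of (b)]
Put $T=v_0^{1/10}$ and $N=\lfloor\frac14\log^2T\rfloor$. Let $X_1$, $X_2$, and $X_3$ be the sample covariances of the pairs $(\theta,\theta)$, $(\theta,\theta^2)$, and $(\theta^2,\theta^2)$. By \eqref{eq:f0},
\[
\hg=bX_1+\tfrac12AX_2,\qquad\hE=bX_2+\tfrac12AX_3.
\]
The variables $X_1$ and $X_3$ are nonnegative, with means $1$ and $2$. The variable $X_2$ is an odd cubic polynomial, and $\E X_2^2\ge1/J\ge T^{-10}$ by \eqref{eq:variance}. Markov's inequality and \eqref{eq:cw} show that, with probability $1-\bigO(NT^{-1/3})$, each of the first $N$ batches satisfies
\begin{equation}
\label{eq:typical}
X_1\le T,\qquad X_3\le T,\qquad|X_2|\ge T^{-6}.
\end{equation}

Suppose that \eqref{eq:typical} holds, $|\log\Sigma|\le\log T$, and $v\ge T^{10}/2$. Then $|bX_2|\ge T^{7/2}/2$, while $|A|X_3\le T^2$. For large $T$, it follows that $\hE$ has the sign of $X_2$ and $|\hE|\ge\frac12|bX_2|\ge\beta/h$. Thus $t=\beta/|\hE|$, and
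\[
\log\Sigma'=\log\Sigma-\beta\sgn X_2,\qquad
|v'-v|\le2\sqrt T\,\frac{bT+T|X_2|}{b|X_2|}\le4T^{15/2}.
\]
The signs of $X_2$ in successive batches are independent and uniform. By Kolmogorov's maximal inequality, their first $N$ partial sums stay in $[-\log T,\log T]$ with probability at least $\frac34$. On the intersection of the two events, induction gives $|\log\Sigma_n|\le\log T$ and $v_n\ge v_0-4NT^{15/2}\ge v_0/2$ for all $n\le N$. For large $T$, this intersection has probability at least $\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
\label{proof:local}
\begin{proof}
\textbf{Step 1. Positivity of $\mu$.}
The space of tuples in \eqref{eq:mu} has finite dimension. It therefore suffices to show that $\sum_ku_k\N_{\star,k}\not\equiv0$ whenever the polynomials $u_k$ are not all zero. Choose a generic $x\in\R^d$. Then $u_k(x)\ne0$ for each nonzero $u_k$, and the pairs $(x^TC_{\star,k}^{-1}x,\ x^TC_{\star,k}^{-1}m_{\star,k})$ are distinct. Along the ray $sx$ with $s\to\infty$, one nonzero term dominates all the others, so the sum does not vanish.

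\textbf{Step 2. Linearization.}
Equip triples $(E,g,s)$, with $E$ symmetric, with the norm $(\frac12\|E\|_F^2+|g|^2+s^2)^{1/2}$, and let $\sH(\theta)=(H(\theta),\theta,1)$. Pairing with $\sH$ is an isometry from these triples onto the polynomials of degree at most two in $L^2(\N(0,I))$. Put
\begin{gather*}
\hG_k=(\hE_k,\hg_k,\bar f_k),\qquad G_k=\E\hG_k=\E[\sH f_k],\\
\bar z=\max_k|z_k|,\qquad\varepsilon=\nu\|z\|_\star/\omega.
\end{gather*}
Then $\bar z\le\sqrt\omega\,\varepsilon/\nu$. In Steps 2 to 4 we assume $\|z\|_\star\le r_\star:=c\mu(\omega/\nu)^3$, so that $\varepsilon$ is small.

In the coordinate $y=C_{\star,k}^{-1/2}(x-m_{\star,k})$,
\[
q_k=\tfrac12\tr\bigl((I-\Sigma_k^{-1})H(y)\bigr)+v_k^T\Sigma_k^{-1}y+\log r_k-\KL[\N_{\star,k}\Vert\N_k].
\]
This divergence and $D_k$ are both $\bigO(\bar z^2)$. Hence $q_k$ as a function of $y$, and $f_k^0$ as a function of $\theta$, both have the form $\langle z_k+\bigO(\bar z^2),\sH\rangle$. By \eqref{eq:borell}, $\|q_k\|_{L^\alpha(\N_{\star,k})}\lesssim\alpha\bar z$ for all $\alpha\ge1$. Summing the exponential series shows that $e^{q_k}-1-q_k=\bigO(\bar z^2)$ in $L^{16}(\N_{\star,k})$. Since $\N_k/\N_{\star,k}=e^{q_k}/r_k$, every function $u\in L^2(\N_{\star,k})$ satisfies
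\begin{equation}
\label{eq:change}
|\E_{\N_k}u-\E_{\N_{\star,k}}u|\lesssim\bar z\,\|u\|_{L^2(\N_{\star,k})}.
\end{equation}

We have $F=\log\sum_k\gamma_ke^{q_k}$. Let $F_1=\sum_k\gamma_kq_k$. Concavity of the logarithm and $\log x\le x-1$ give
\[
0\le F-F_1\le\sum_k\gamma_k(e^{q_k}-1-q_k).
\]
By Jensen's inequality, $\|\sum_k\gamma_ku_k\|_{L^{16}(\pi)}\le\max_k\|u_k\|_{L^{16}(\N_{\star,k})}$ for any functions $u_k$. Thus $F=\bigO(\bar z)$ and $F-F_1=\bigO(\bar z^2)$ in $L^{16}(\pi)$. Using $\N_{\star,k}\le\pi/\omega$, and then \eqref{eq:change} with $u=F^8$, we obtain
\begin{equation}
\label{eq:f8}
\|F\|_{L^{16}(\N_{\star,k})}+\|f_k\|_{L^8}\lesssim\omega^{-1/16}\bar z\le\omega^{1/4}\varepsilon/\nu.
\end{equation}
It follows that
\[
\langle z_k,G_k\rangle=\E[f_k^0f_k]+\bigO(\varepsilon^3)=\E_{\N_k}[q_kF]+\bigO(\varepsilon^3).
\]
Apply \eqref{eq:change} to $u=q_kF$ and $u=F^2$, and note that $\sum_kw_{\star,k}\E_{\N_{\star,k}}[q_kF]=\E_\pi[F_1F]$. With $\cI=\|F_1\|_{L^2(\pi)}^2$, this gives
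\begin{equation}
\label{eq:energy}
\begin{gathered}
\langle z,G\rangle_\star=\cI+\bigO(\varepsilon^3),\qquad
\sum_kw_{\star,k}\|f_k\|_{L^2}^2=\cI+\bigO(\varepsilon^3),\\
\cI\ge\mu\|z\|_\star^2-\kappa\varepsilon^3,
\end{gathered}
\end{equation}
where the last inequality uses \eqref{eq:mu}.

\textbf{Step 3. Moments of the estimators.}
Let $\varphi$ be one of $f_k-\E f_k$, $f_k^+-\E f_k$, and $f_k^-$. Then $\|\varphi\|_{L^\alpha}\le2\|f_k\|_{L^\alpha}$. Apart from the constant $\E f_k$ in the last block, each block of $\hG_k$ is a sample covariance or an average of products of $\varphi$ with a block of $\sH$.

We have $|\sH|^2=\frac12|\theta|^4+\frac d2+1$. With $T=\kappa(d+\log\frac1{\mu\omega})^2$, the chi-square tail bound gives $\||\sH|^21_{\{|\sH|^2>T\}}\|_{L^2}\le\mu\omega^2$. Together with \eqref{eq:f8}, this yields
\[
\E\bigl[|\sH|^2\varphi^2\bigr]\le T\|\varphi\|_{L^2}^2+\mu\omega^2\|\varphi\|_{L^4}^2\lesssim T\|f_k\|_{L^2}^2+\mu\|z\|_\star^2.
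\]
Bessel's inequality gives $|G_k|\le\|f_k\|_{L^2}$. By \eqref{eq:variance},
\[
\E|\hG_k|^2\le\|f_k\|_{L^2}^2+\frac\kappa M\bigl(T\|f_k\|_{L^2}^2+\mu\|z\|_\star^2\bigr).
\]
Let $\tau=h\eta_n\le1$. The hypothesis on $\eta_n$ makes $\tau T/M$ as small as we wish, so \eqref{eq:energy} gives
\begin{equation}
\label{eq:second}
\tau\,\E\|\hG\|_\star^2\le\tfrac54\cI+\tfrac\mu4\|z\|_\star^2+\kappa\varepsilon^3.
\end{equation}

By the Marcinkiewicz--Zygmund inequality in Euclidean space, averaging $M$ independent copies of a centered vector multiplies its $L^4$ and $L^8$ norms by $\bigO(M^{-1/2})$. Since $\|\sH\|_{L^8}\lesssim d$, the first formula in \eqref{eq:samplecov} gives $\|\hG_k\|_{L^4}\lesssim\nu\|f_k\|_{L^8}\lesssim\omega^{1/4}\varepsilon$. As $K\le1/\omega$, the maximum $Y=\max_k|\hG_k|$ satisfies
\begin{equation}
\label{eq:Y}
\|Y\|_{L^4}\lesssim\varepsilon.
\end{equation}

\textbf{Step 4. One-step contraction.}
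If $t<\tau$, then $\sqrt2\,\tau Y>\beta$. Hence $0\le\tau-t\lesssim\tau Y$ in all cases. Since $\|t\hE_k\|\le1$, expanding \eqref{eq:normalized} gives
\[
\|\Sigma_k'-\Sigma_k+t\hE_k\|_F+|v_k'-v_k+t\hg_k|\lesssim\tau Y(\varepsilon+Y).
\]
For the weights, Hoeffding's lemma and $\sum_i|w_i-w_{\star,i}|\lesssim\varepsilon$ give
\begin{align*}
\log r_k'-\log r_k&=-t\bar f_k-\log\sum_iw_ie^{-t\bar f_i}\\
&=-t\Bigl(\bar f_k-\sum_iw_{\star,i}\bar f_i\Bigr)+\bigO\bigl(\tau Y(\varepsilon+Y)\bigr).
\end{align*}
Let $\Pi$ subtract the $w_\star$-average from the last coordinates of a tuple. This is an orthogonal projection for $\langle\cdot,\cdot\rangle_\star$, and we have shown that
\[
\|z'-z+\tau\Pi\hG\|_\star\lesssim\tau Y(\varepsilon+Y).
\]
Since $\sum_kw_{\star,k}r_k=1$, we also have $\|z-\Pi z\|_\star=|\sum_kw_{\star,k}\log r_k|\lesssim\varepsilon^2$. Expand the square and use \eqref{eq:Y}, and then \eqref{eq:energy} and \eqref{eq:second}:
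\begin{align*}
\E\|z'\|_\star^2&\le\|z\|_\star^2-2\tau\langle z,G\rangle_\star+\tau^2\E\|\hG\|_\star^2+\kappa\tau\varepsilon^3\\
&\le\bigl(1-\tfrac12\mu\tau\bigr)\|z\|_\star^2+\kappa\tau\varepsilon^3
\le\bigl(1-\tfrac14\mu\tau\bigr)\|z\|_\star^2.
\end{align*}
The last inequality follows from $\|z\|_\star\le r_\star$.

\textbf{Step 5. The iterates stay in the neighborhood.}
Stop the process $\|z^{(n)}\|_\star^2\exp(\frac{\mu h}4\sum_{i<n}\eta_i)$ when $\|z^{(n)}\|_\star$ first exceeds $r_\star$. By Step 4, the stopped process is a nonnegative supermartingale. With probability at least $1-p$, it never exceeds $\|z^{(0)}\|_\star^2/p\le r_\star^2$. On this event it is never stopped, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:separated}}
\label{proof:separated}
\begin{proof}
Every initial eigenvalue satisfies $\lambda-1-\log\lambda\le2\cD$. Hence $\Lambda\le6\cD$ and $\cL\lesssim B$. Put
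\[
\iota=c_1B^{-4},\qquad N_1=\bigl\lceil\kappa_1\bigl(\cL+\log(1/c_1)\bigr)\bigr\rceil,\qquad N_0=2N_1.
\]
We choose $\kappa_1$ large, then $c_1$ small, and finally the constant $\kappa$ in the theorem large. Note that $N_0\iota\to0$ as $c_1\to0$, uniformly in the data.

Call a state \emph{admissible} if, for all $k$,
\[
\lambda_{\max}(\Sigma_k)\le6\Lambda,\qquad D_k\le4\cD,\qquad|\log r_k|\le82\cD.
\]
Call a step \emph{accurate} if every component satisfies \eqref{eq:errors} with $\xi=\delta$ and some symmetric $S_k$, and also
\[
\|\hE_k-A_k\|_F\le\delta\|A_k\|_F+\iota,\qquad|\bar f_k-D_k-\log r_k|\le\delta\|A_k\|+\iota.
\]

\textbf{Step 1. The overlap at admissible states.}
We show that
\begin{equation}
\label{eq:overlap}
\|f_k-f_k^0\|_{L^2}\le e^{-cR/\Lambda}.
\end{equation}
Under $\N_k$, the function $\chi=\log(\N_k/\N_{\star,k})$ has mean $D_k$ and the same variance $\sigma^2$ as $f_k^0$. The inequality $(\lambda-1)^2\le2\max\{1,\lambda\}(\lambda-1-\log\lambda)$ gives
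\begin{equation}
\label{eq:sigma}
\sigma^2\le12\Lambda D_k\lesssim\cD^2.
\end{equation}
Since \eqref{eq:overlap} is trivial for $K=1$, let $K\ge2$. Put $s=1/(12\Lambda)$. In an eigenbasis of $A_k$, with eigenvalues $\alpha_i$, we have $|s\alpha_i|\le\frac12$ and
\[
\log\E_{\N_k}e^{s(\chi-D_k)}=\frac12\sum_i\Bigl(-\log(1-s\alpha_i)-s\alpha_i+\frac{s^2b_{k,i}^2}{1-s\alpha_i}\Bigr)\le s^2\sigma^2\le sD_k.
\]
Since $R\ge16D_k$, Markov's inequality gives $\N_k(\chi>R/4)\le e^{-R/(96\Lambda)}$.

The sets $\cA_k=\{\N_{\star,j}\le e^{-R}\N_{\star,k}\text{ for all }j\ne k\}$ are pairwise disjoint. Markov's inequality for $\sqrt{\N_{\star,j}/\N_{\star,k}}$ gives $\N_{\star,k}(\cA_k^c)\le Ke^{-R/2}$. By \eqref{eq:separation},
\[
\N_k(\cA_k^c)\le e^{R/4}Ke^{-R/2}+e^{-R/(96\Lambda)}\le u:=e^{-R/(100\Lambda)}.
\]
Write $F-q_k=\psi_1-\psi_2$, where
\[
\psi_1=\log\frac{\rho}{w_k\N_k}\ge0,\qquad\psi_2=\log\frac{\pi}{w_{\star,k}\N_{\star,k}}\ge0.
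\]
For $x\ge0$ we have $x^2\le e^x-1$, and for $j\ne k$ we have $\cA_k\subset\cA_j^c$. Therefore
\[
\E_{\N_k}[\psi_1^21_{\cA_k}]\le\sum_{j\ne k}\frac{w_j}{w_k}\N_j(\cA_k)\le\frac{ue^{82\cD}}\omega,\qquad
\psi_2^21_{\cA_k}\le\frac{e^{-R}}\omega.
\]
On the complement of $\cA_k$ we use
\[
\psi_1\le\Bigl(\log\frac\rho{\N_k}\Bigr)_++\log\frac1{w_k},\qquad
\psi_2\le\Bigl(\log\frac\pi{\N_k}\Bigr)_++|\chi|+\log\frac1\omega.
\]
The ratios $\rho/\N_k$ and $\pi/\N_k$ have mean one under $\N_k$, so their logarithms exceed $x$ with probability at most $e^{-x}$. With \eqref{eq:borell} and \eqref{eq:sigma}, this gives $\|\psi_i\|_{L^4(\N_k)}\lesssim\cD+\log\frac1\omega\le R/\Lambda$. By the Cauchy--Schwarz inequality,
\[
\|f_k-f_k^0\|_{L^2}^2\lesssim ue^{82\cD}/\omega+(R/\Lambda)^2\sqrt u.
\]
Now \eqref{eq:separation} implies \eqref{eq:overlap}, with an absolute constant $c$.

\textbf{Step 2. Steps from admissible states are accurate.}
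The estimators are linear in $f_k$. The contributions of $f_k-f_k^0$ to $\hE_k$, $\hg_k$, and $\bar f_k$ have expected norms $\bigO(d\|f_k-f_k^0\|_{L^2})$, with the Frobenius norm for $\hE_k$. By \eqref{eq:overlap}, \eqref{eq:separation}, and Markov's inequality, all three are at most $\iota/2$ except with probability $p/(4KN_0)$.

It remains to treat $f_k^0$. For antithetic sampling, apply Lemma~\ref{lem:noise} with $\alpha=\log(4KN_0/p)\lesssim\log\frac{\cL}{\omega p}$. The hypothesis on $J$ gives $\|\xi\|_{L^\alpha}\le\delta/e$, so $\PP(\xi>\delta)\le e^{-\alpha}=p/(4KN_0)$. For independent sampling, take $S_k=I$. By \eqref{eq:samplecov} and \eqref{eq:sigma}, the three estimation errors have mean square $\bigO(d^2\cD^2/M)$. They are all at most $\iota/2$ except with probability $\bigO(d^2\cD^2/(M\iota^2))$. This is at most $p/(4KN_0)$ when $M\ge\kappa B^{11}$, because $KN_0d^2\cD^2/p\lesssim B^3$.

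In both cases, a step from an admissible state is accurate with conditional probability at least $1-p/(2N_0)$.

\textbf{Step 3. Accurate steps preserve admissibility.}
Suppose that the first $n\le N_0$ steps are accurate. Parts (ii) and (iii) of Lemma~\ref{lem:step} give $\lambda_{\max}(\Sigma_{n,k})\le6\Lambda$ and $\sqrt{D_{n,k}}\le\sqrt{\cD}+\bigO(N_0\iota)\le2\sqrt{\cD}$. For the weights, let $U=\max_{j,k}\log(r_j/r_k)$. Since $\sum_kw_{\star,k}r_k=1$, we have $|\log r_k|\le U$. The normalization in \eqref{eq:update} cancels in these ratios, so
\begin{equation}
\label{eq:osc}
U'\le(1-t)U+2t\max_k\bigl(D_k+\delta\|A_k\|+\iota\bigr).
\end{equation}
The maximum is at most $41\cD$, and $U_0\le2\cD$. Hence $U_n\le82\cD$, and state $n$ is admissible. By Step 2, the first $N_0$ steps are all accurate with probability at least $1-p/2$. We work on this event.

\textbf{Step 4. The warm-up phase.}
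Form the block-diagonal matrix $\Sigma=\mathrm{Diag}(\Sigma_1,\dots,\Sigma_K)$ and the stacked vector $v$. This pair evolves by \eqref{eq:normalized} and satisfies \eqref{eq:errors} with relative error $\delta$ and absolute error $\sqrt K\iota\le\delta$. Since $\|\hE\|\le2\ell$, we have $t\ell\ge\min\{h,\beta/2\}$. By Lemma~\ref{lem:step}(ii), its Lyapunov function obeys
\[
V_{n+1}\le(1-c)V_n+\bigO(\sqrt K\iota),\qquad\log(1+V_0)\lesssim\cL.
\]
For large $\kappa_1$, it follows that $V_n\lesssim\sqrt K\iota$ for $N_1\le n\le N_0$. During these steps $t=h$ and $D_k\lesssim dV_n^2$, so the maximum in \eqref{eq:osc} is $\bigO(\sqrt{dK}\iota)$. Applying \eqref{eq:osc} another $N_1$ times gives $U_{N_0}\lesssim\sqrt{dK}\iota$. Therefore
\begin{equation}
\label{eq:entry}
\|z^{(N_0)}\|_\star\lesssim\sqrt{dK}\,\iota\le c_1\sqrt p\,\omega^3,
\end{equation}
where the hidden constant does not depend on $c_1$.

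\textbf{Step 5. The convergence phase.}
We check that $\mu\ge\frac12$. For $K=1$ we have $\mu=1$. For $K\ge2$ and any polynomials $u_k$ of degree at most two,
\begin{align*}
\sum_kw_{\star,k}\E_{\N_{\star,k}}u_k^2-\E_\pi\Bigl(\sum_k\gamma_ku_k\Bigr)^2
&=\E_\pi\sum_{j<k}\gamma_j\gamma_k(u_j-u_k)^2\\
&\le2\sum_kw_{\star,k}\E_{\N_{\star,k}}\bigl[(1-\gamma_k)u_k^2\bigr].
\end{align*}
Splitting over $\cA_k$ and its complement gives $\E_{\N_{\star,k}}(1-\gamma_k)^2\le e^{-R}/\omega+Ke^{-R/2}$, which is small by \eqref{eq:separation}. By the Cauchy--Schwarz inequality and \eqref{eq:borell}, the right-hand side above is at most $\frac12\sum_kw_{\star,k}\E_{\N_{\star,k}}u_k^2$. This proves $\mu\ge\frac12$.

Either hypothesis on $J$ now gives $\nu=1$ and permits $\eta_n\equiv1$ in Theorem~\ref{thm:local}. By \eqref{eq:entry} and the Markov property, that theorem applies from iteration $N_0$ with failure probability $p/2$. With total probability at least $1-p$,
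\[
\cE_n\lesssim\omega^{-1/2}\|z^{(n)}\|_\star\lesssim e^{-h(n-N_0)/16}\quad\text{for all }n\ge N_0.
\]
Since $N_0\lesssim\cL$, the proof is complete.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ranganath} R.~Ranganath, S.~Gerrish, and D.~M. Blei. Black box variational inference. In \emph{AISTATS}, 2014.

\bibitem{che} B.~Che, Y.~Chen, D.~Z. Huang, X.~Mao, and W.~Wang. Adaptive exponential integration for stable Gaussian mixture black-box variational inference. arXiv:2601.14855, 2026.

\bibitem{amari} S.~Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 10:251--276, 1998.

\bibitem{lin} W.~Lin, M.~E. Khan, and M.~Schmidt. Fast and simple natural-gradient variational inference with mixture of exponential-family approximations. In \emph{ICML}, 2019.

\bibitem{xnes} T.~Glasmachers, T.~Schaul, Y.~Sun, D.~Wierstra, and J.~Schmidhuber. Exponential natural evolution strategies. In \emph{GECCO}, 2010.

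\bibitem{wu} K.~Wu and J.~R. Gardner. Understanding stochastic natural gradient variational inference. arXiv:2406.01870, 2024.

\bibitem{guilmeau} T.~Guilmeau, H.~Hendrikx, and F.~Forbes. Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. In \emph{AISTATS}, 2026. arXiv:2604.00683.

\bibitem{lai} Z.~Lai and Y.~Chen. Affine invariant convergence of Fisher--Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109, 2026.

\bibitem{roeder} G.~Roeder, Y.~Wu, and D.~Duvenaud. Sticking the landing: Simple, lower-variance gradient estimators for variational inference. In \emph{NeurIPS}, 2017.

\bibitem{kim} K.~Kim, Y.~Ma, and J.~R. Gardner. Linear convergence of black-box variational inference: Should we stick the landing? arXiv:2307.14642, 2023.

\bibitem{hammersley} J.~M. Hammersley and K.~W. Morton. A new Monte Carlo technique: antithetic variates. \emph{Proc. Cambridge Philos. Soc.}, 52:449--475, 1956.

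\bibitem{sehnke} F.~Sehnke, C.~Osendorfer, T.~R\"uckstie{\ss}, A.~Graves, J.~Peters, and J.~Schmidhuber. Parameter-exploring policy gradients. \emph{Neural Networks}, 23:551--559, 2010.

\bibitem{hees} T.~Glasmachers and O.~Krause. Convergence analysis of the Hessian estimation evolution strategy. arXiv:2009.02732, 2020.

\bibitem{salimans} T.~Salimans and D.~A. Knowles. Fixed-form variational posterior approximation through stochastic linear regression. \emph{Bayesian Analysis}, 8:837--882, 2013.

\bibitem{lefay} Y.~Le~Fay, N.~Chopin, and S.~Barthelm\'e. Least squares variational inference. arXiv:2502.18475, 2025.

\bibitem{soletskyi} R.~Soletskyi, M.~Gabri\'e, and B.~Loureiro. A theoretical perspective on mode collapse in variational inference. arXiv:2410.13300, 2024.

\bibitem{dlr} A.~P. Dempster, N.~M. Laird, and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. Ser. B}, 39:1--38, 1977.

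\bibitem{gine} V.~H. de~la Pe\~na and E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem{cw} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{bhatia} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\end{thebibliography}

\end{document}
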